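# Demonstration-Efficient Imitation Learning with √H Deployments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study imitation learning when the learner may interact with an unknown environment but can change its policy only a few times. In an episodic Markov Decision Process with $S$ states, $A$ actions and horizon $H$, behavior cloning from $N$ trajectories of a deterministic expert has error of order $SH^2/N$. Interaction can lower this to $SH^{3/2}/N$. Existing tools reach the better rate with $O(H)$ deployments, or with $O(HSA)$ switches between deterministic policies. We show that the optimal numbers are $\widetilde\Theta(\sqrt H)$ deployments and $\widetilde\Theta(A\sqrt H)$ switches. More generally, improving on the rate of behavior cloning by an attainable factor $\kappa$ takes $\widetilde\Theta(\kappa)$ deployments, or $\widetilde\Theta(A\kappa)$ switches. The deployment bound is achieved in polynomial time on a schedule fixed in advance. For $N\ge SH$, both algorithms also use, up to logarithmic factors, no more episodes than a fully adaptive learner needs.

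## 1 Introduction

A system trained on expert demonstrations is often refined by running it in its environment. For a fleet of robots or a clinical protocol, collecting more trajectories with the current policy is routine, while releasing a new policy requires testing and approval. The number of releases can then matter more than the number of trajectories. In reinforcement learning (RL), this concern is measured by *deployment complexity* (Matsushima et al., 2021; Huang et al., 2022) and *switching cost* (Bai et al., 2019).

In imitation learning, the purpose of interaction is to reduce compounding error (Ross and Bagnell, 2010). Without interaction, the minimax error is of order $SH^2/N$ and behavior cloning attains it. With known transitions, the error drops to $O(SH^{3/2}/N)$, and the exponent $3/2$ is optimal (Rajaraman et al., 2020, 2021).

Xu et al. (2023) reach the better rate with unknown transitions through a reduction to reward-free exploration. Combined with low adaptive explorers, their reduction needs $O(H)$ deployments (Qiao and Wang, 2024) or $O(HSA)$ switches (Qiao et al., 2022). This route cannot do much better, because reward-free exploration itself needs $\widetilde\Omega(H)$ deployments and $\Omega(HSA)$ switches (Huang et al., 2022; Qiao et al., 2022). Those lower bounds do not cover a learner that holds demonstrations, which leaves the following question.

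**Question 1.1.** *How many deployments, and how many switches between deterministic policies, are necessary and sufficient to improve on behavior cloning by a given factor?*

| Algorithm | Demonstrations | Episodes | Adaptivity |
|---|---|---|---|
| Behavior cloning (Rajaraman et al., 2020) | $SH^2/\epsilon$ | $0$ | none |
| OAL (Shani et al., 2022) | $SH^2/\epsilon^2$ | $S^2AH^4/\epsilon^2$ | every episode |
| MB-TAIL (Xu et al., 2023) | $SH^{3/2}/\epsilon$ | $S^2AH^3/\epsilon^2$ | every episode |
| MB-TAIL with Qiao and Wang (2024)† | $SH^{3/2}/\epsilon$ | $S^2AH^3/\epsilon^2$ | $H$ deployments |
| MB-TAIL with Qiao et al. (2022)† | $SH^{3/2}/\epsilon$ | $S^2AH^5/\epsilon^2$ | $HSA$ switches |
| **CAFE (Theorem 4.1)** | $SH^{3/2}/\epsilon$ | $SAH^{5/2}/\epsilon$ | $\sqrt H$ deployments |
| **CAFE-D (Theorem 5.1)** | $SH^{3/2}/\epsilon$ | $SAH^{5/2}/\epsilon$ | $A\sqrt H$ switches |
| **Lower bound (Theorem 4.2)** | if $SH^{3/2}/\epsilon$ | if polynomial | $\sqrt H$ deployments |
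| **Lower bound (Theorem 5.2)** | if $SH^{3/2}/\epsilon$ | any | $A\sqrt H$ switches |

*Table 1: Resources for error $\epsilon\le1$ and large $H$, omitting logarithmic factors and lower order terms. †: obtained by inserting the cited reward-free algorithm into the reduction of Xu et al. (2023).*

**Our contributions.** We answer Question 1.1 up to logarithmic factors. For a target error $\epsilon$, let $\kappa=SH^2/(N\epsilon)$ be the desired improvement over the rate of behavior cloning.

- A polynomial-time algorithm, CAFE, reaches any attainable error with $\widetilde O(\kappa)$ deployments (Theorem 4.1). Every learner with polynomially many episodes needs $\widetilde\Omega(\kappa)$ (Theorem 4.2).
- A variant that runs only deterministic policies makes $\widetilde O(A\kappa)$ switches (Theorem 5.1). Every such learner needs $\Omega(A\kappa)$, however many episodes it uses (Theorem 5.2).
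- For $N\ge SH$, these savings cost only logarithmic factors in demonstrations and episodes (Corollary 4.3).

**Related work.** Table 1 lists the closest results, and Appendix A gives more context. We know of no earlier lower bound on the deployments or switches needed for imitation from a fixed set of demonstrations.

**A remark on technical novelty.** Several ingredients are known. We split the demonstrations as in Mimic-MD (Rajaraman et al., 2020). We match occupancies by linear programming, as in Syed et al. (2008). We send poorly estimated transitions to an absorbing state, as in Kearns and Singh (2002) and, for low adaptive exploration, Qiao et al. (2022) and Zhang et al. (2022).

The new part is an exploration scheme that does not spend a deployment on each layer. The expert visits each undemonstrated state with probability $\widetilde O(1/N)$, so we optimize only over flows obeying this cap. The cap makes the empirical model uniformly accurate. It also lets us measure progress on the expert's own state-action pairs without knowing which pairs they are. A doubling argument then reaches those pairs in logarithmically many deployments per phase, in spite of model error.

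## 2 Problem Setup

**Episodic MDPs.** The environment has $S$ states, $A\ge2$ actions and horizon $H$. Its initial distribution and step-dependent transition kernels are unknown. A *node* is a pair $x=(h,s)$ of a step and a state. Let $d^\pi(x,a)$ be the probability that policy $\pi$ visits $x$ and plays $a$ there, and let $d^\pi(x)=\sum_a d^\pi(x,a)$. For a reward $r$ with values in $[0,1]$, let $V^\pi(r)=\sum_{x,a}d^\pi(x,a)r(x,a)$.

**Imitation learning.** The expert $\pi^E$ is a deterministic Markov policy, and we abbreviate the superscript $\pi^E$ to $E$. The learner receives $N\ge\max\{S,2\}$ independent expert trajectories, including actions. It runs at most $M$ episodes, observing neither rewards nor further expert actions, and outputs a policy $\widehat\pi$. Its error is
$$\mathrm{Gap}(\widehat\pi)=\sup_r\big[V^E(r)-V^{\widehat\pi}(r)\big]=\tfrac12\|d^E-d^{\widehat\pi}\|_1 .$$
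With known transitions, Mimic-MD achieves the rate
$$\epsilon_0=\min\big\{H\sqrt{S/N},\ SH^{3/2}/N\big\}\ \ge\ SH/N .$$
This rate cannot be improved (Lemma F.3).

**Deployments.** In a deployment, the learner commits to a policy and a number of episodes, and sees the trajectories afterwards. Our lower bound allows more: each episode of a deployment may have its own randomized, history-dependent policy, provided that all are chosen before the deployment starts.

**Switching cost.** In this model every episode runs a deterministic policy. The learner may inspect the data after each episode, and the switching cost is the number of times the policy changes. The output policy is not counted in either model.

**Notation.** We write $w\wedge t$ for the coordinatewise minimum of a vector $w$ and a number $t$, and $z_+=\max\{z,0\}$. A tilde on $O,\Omega,\Theta$ hides factors polylogarithmic in $S,A,H,N,M,1/\delta$.

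## 3 Algorithms and Explanation

Our algorithm, Capped Absorbing Flow Exploration (CAFE), takes a relative accuracy $\eta\in[1/H,1]$ and a failure probability $\delta\in(0,1)$. Its parameters are
$$n=\lfloor N/2\rfloor,\qquad u=\frac{\iota}{n},\qquad p=SHu,\qquad \tau=\eta p,\qquad \gamma=\frac{\tau}{4\iota},$$
$$c=\lceil 512\,\iota^3/\eta\rceil,\qquad M_0=n\lceil 512\,\iota^2/\eta^2\rceil .$$
Here $\iota\ge3$ is the least integer with $2^\iota\ge10SAHM/\delta$, where $M$ is the number of episodes the algorithm runs for that value of $\iota$. We will have $M=O(\iota^4ANH^2)$, so $\iota=O(\log(SAHN/\delta))$.

**Unseen nodes and segments.** Take two disjoint sets $D_1,D_2$ of $n$ demonstrations each. Let $\mathcal U$ be the set of nodes that do not occur in $D_1$. A *completion* is a Markov policy that plays the recorded expert action at every node outside $\mathcal U$. The expert is a completion, and so is every policy we run.

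Let $\rho(x)$ be the probability that $x$ is the first node of $\mathcal U$ to be visited. It is the same for all completions. For $y\notin\mathcal U$, let $g^\pi(y)$ be the probability that $\pi$ visits $y$ after having visited $\mathcal U$.

Suppose that a completion plays $a$ at $x\in\mathcal U$. The resulting *segment* consists of the nodes visited after $x$, up to and including the next node of $\mathcal U$, or up to the end of the episode if there is none. We identify a segment with its indicator vector $\chi\in\{0,1\}^{SH}$. Its law depends only on $(x,a)$, and we write $Q(\cdot|x,a)=\mathbb E\chi$.

**The absorbing process.** Let $m(x,a)$ be the number of stored segments from $(x,a)$, denoted $\chi_1(x,a),\chi_2(x,a),\dots$, and put
$$b(x,a)=\frac{c}{c+m(x,a)} .$$
In the absorbing process, a trajectory that plays $a$ at $x\in\mathcal U$ is stopped there with probability $b(x,a)$. This process is only a model; real episodes are never stopped.

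Let $w^\pi_b(x,a)\le d^\pi(x,a)$ be the probability that the absorbing process reaches $x$ and plays $a$. The expert is absorbed with probability
$$\beta(b)=\langle b,w^E_b\rangle .$$
Exploration aims to make $\beta(b)\le\tau$.

**Capped flows.** A *flow* is a nonnegative vector $w$ indexed by pairs $(x,a)$ with $x\in\mathcal U$. Write $w(x)=\sum_aw(x,a)$, and call $w$ *capped* if $w(x)\le u$ for all $x$. The completion $\pi_w$ plays $a$ at $x$ with probability $w(x,a)/w(x)$, and plays a fixed action if $w(x)=0$.

The true and empirical forward maps are
$$F_bw=\sum_{x,a}w(x,a)\,(1-b(x,a))\,Q(\cdot|x,a),\qquad 
\widehat Fw=\sum_{x,a}\frac{w(x,a)}{c+m(x,a)}\sum_{j=1}^{m(x,a)}\chi_j(x,a).$$
The *excess* of $w$ is the amount by which its outflow exceeds its inflow:
$$e_b(w)=\sum_{x\in\mathcal U}\big(w(x)-\rho(x)-F_bw(x)\big)_+ .$$
Define $\widehat e(w)$ in the same way, using $\widehat F$ and an estimate $\widehat\rho$. The algorithm optimizes over the polytope
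$$\mathcal C=\{w\text{ capped}:\ \langle b,w\rangle\le\tau,\ \ \widehat e(w)\le\gamma\},$$
which always contains $0$.

> **Algorithm 1: CAFE**
>
> 1. Compute $\mathcal U$ from $D_1$. For $y\notin\mathcal U$, let $\widehat g(y)$ be the fraction of trajectories in $D_2$ that visit $y$ after visiting $\mathcal U$.
> 2. Deploy any deterministic completion for $M_0$ episodes. Let $\widehat\rho(x)$ be the fraction whose first node in $\mathcal U$ is $x$. Set $m=0$.
> 3. Run Algorithm 2 for $J=\lfloor4/\eta\rfloor+1$ phases.
> 4. Build $\mathcal C$ and $\widehat F$ from the final data. Return $\widehat\pi=\pi_{\widehat w}$, where
> $$\widehat w\in\arg\min_{w\in\mathcal C}\ \sum_{y\notin\mathcal U}\big(\widehat g(y)-\widehat Fw(y)\big)_+ .$$

> **Algorithm 2: One exploration phase**
>
> 1. Build $\mathcal C$ from the current data and keep it fixed during the phase.
> 2. For $i=1,\dots,\iota$:
>    - Set $\theta_i=c/(c+m)$ using the current counts, and set $u_i=2^{i-\iota}u$.
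>    - Compute $w_i\in\arg\max_{w\in\mathcal C}\langle\theta_i,\,w\wedge u_i\rangle$.
>    - Deploy $\pi_{w_i}$ for $K=cAn$ episodes. Store all segments and update $m$.

**Exploration by Algorithm 2.** The objective rewards flow through pairs with few samples, but gives no credit for flow above $u_i$. Early deployments therefore spread their visits over many pairs. Later ones concentrate on the pairs that are still under-sampled, including those that the empirical model wrongly predicted would be visited.

## 4 Main Results of CAFE

**Theorem 4.1 (Error and deployments of CAFE).** *CAFE makes $O(\iota/\eta)$ deployments, whose sizes are fixed in advance, and runs $O(\iota^4AN/\eta^2)$ episodes. With probability at least $1-\delta$,*
$$\mathrm{Gap}(\widehat\pi)=O\Big(\iota\,\epsilon_0+\iota\,\eta\,\frac{SH^2}{N}\Big).$$

Thus any error $\epsilon\le SH^2/N$ that exceeds $\epsilon_0$ by a logarithmic factor is reached with $\widetilde O(\kappa)$ deployments. Taking $\eta=H^{-1/2}$ gives error $\widetilde O(SH^{3/2}/N)$ with $\widetilde O(\sqrt H)$ deployments. Section 6 outlines the proof, and the appendices give the details.

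**Near optimal deployment complexity.** The next theorem matches this guarantee.

**Theorem 4.2 (Lower bound for deployments).** *Let $S\ge4$ and $SH/N\le\epsilon\le2^{-11}\min\{H,SH^2/N\}$, and put $\kappa=SH^2/(N\epsilon)$. Suppose that a learner uses at most $B$ deployments and $M\ge1$ episodes, and has $\mathbb E\,\mathrm{Gap}(\widehat\pi)\le\epsilon$ on every instance. Then*
$$B+1\ \ge\ \frac{2^{-13}\,\kappa}{3+\log_AM}.$$
*This holds even if the error is measured for one known reward for which the expert is optimal.*

Together, the two theorems give the exchange rate $NB=\widetilde\Theta(SH^2/\epsilon)$ between demonstrations and deployments. They also show that a constant number of polynomially large deployments improves on behavior cloning by at most a logarithmic factor.

**No loss in the other resources.** When $N\ge SH$, CAFE is near optimal in all three budgets at once.

**Corollary 4.3.** *Let $S,H\ge4$, $N\ge SH$ and $B,M\ge1$. The minimax expected gap with $N$ demonstrations, $B$ deployments and $M$ episodes is*
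$$\widetilde\Theta\left(\frac{SH^2}{N}\min\Big\{1,\ \frac1B+\frac1{\sqrt H}+\sqrt{\frac{AN}{M}}\Big\}\right).$$

**Computational efficiency.** Each deployment and the final step require at most one linear program with $O(SAH)$ variables and constraints. CAFE therefore runs in polynomial time. Every policy it deploys or returns is Markov.

## 5 Low Switching Imitation with Deterministic Policies

Let $\mathcal C_{\det}$ consist of the flows in $\mathcal C$ that use at most one action at each node. For such a flow, $\pi_w$ is deterministic.

> **Algorithm 3: CAFE-D**
>
> 1. Perform steps 1 and 2 of Algorithm 1.
> 2. Repeat for $J'=\lfloor4A/\eta\rfloor+1$ phases:
>    - Build $b$ and $\mathcal C_{\det}$ from the current data, and compute $w\in\arg\max_{w\in\mathcal C_{\det}}\langle b,w\rangle$.
>    - Deploy $\pi_w$ for $K=cn$ episodes. Store all segments and update $m$.
> 3. Perform step 4 of Algorithm 1 with $\mathcal C_{\det}$ in place of $\mathcal C$.

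**Theorem 5.1 (Error and switching cost of CAFE-D).** *CAFE-D switches at most $4A/\eta+1$ times, at episodes fixed in advance, and runs $O(\iota^3AN/\eta^2)$ episodes. Its output is deterministic and satisfies the error bound of Theorem 4.1 with probability at least $1-\delta$.*

**Theorem 5.2 (Lower bound for switching cost).** *Let $S,\epsilon,\kappa$ be as in Theorem 4.2. Suppose that a learner runs deterministic policies, switches at most $B$ times, and has $\mathbb E\,\mathrm{Gap}(\widehat\pi)\le\epsilon$ on every instance. Then $B+1\ge2^{-14}A\kappa$, for any number of episodes.*

**Take-away of Theorems 5.1 and 5.2.** For $N\ge SH$ and large $H$, the rate $\widetilde O(SH^{3/2}/N)$ has switching cost $\widetilde\Theta(A\sqrt H)$. Corollary 4.3 also holds for $B$ switches, with $A/B$ in place of $1/B$. CAFE-D solves integer programs, and we do not claim that it runs in polynomial time.

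**Separation of imitation and RL.** Without demonstrations, learning a near optimal policy needs $\Omega(HSA)$ switches when $S\le A^{H/2}$ (Qiao et al., 2022). For demonstration-optimal imitation, the factor $H$ becomes $\sqrt H$ and $S$ appears only inside logarithms.

## 6 Proof Overview

The lemmas below hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix B. On this event $d^E(x)\le u$ for every $x\in\mathcal U$, so the expert's flow is capped.

### 6.1 The model: from empirical flows to real policies

The first lemma shows that $\mathcal C$ contains the expert's flow, suitably scaled, and that all its members have small true excess.

**Lemma 6.1.** *Whenever $\mathcal C$ is built, with $b$ and $\widehat F$ taken at that time, the following hold.*

1. *Every $w\in\mathcal C$ has $e_b(w)\le2\gamma$ and $\sum_{y\notin\mathcal U}|\widehat Fw(y)-F_bw(y)|\le H\gamma$.*
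2. *If $\lambda\in[0,1]$ and $\lambda\beta(b)\le\tau$, then $\lambda w^E_b\in\mathcal C_{\det}$.*

The second shows that a flow with small excess is nearly realized by its policy.

**Lemma 6.2.** *For every flow $w$, every $\theta$ with $0\le\theta\le b$, and every $r:\mathcal U^c\to[0,1]$,*
$$\langle\theta,w\rangle\le\langle\theta,d^{\pi_w}\rangle+e_b(w),\qquad 
\sum_{y\notin\mathcal U}r(y)F_bw(y)\le\sum_{y\notin\mathcal U}r(y)g^{\pi_w}(y)+He_b(w).$$

### 6.2 The exploration: two potentials

We track one potential over all pairs and one over the expert's pairs:
$$\Phi=\sum_{x\in\mathcal U}\sum_a\log\Big(1+\frac{m(x,a)}c\Big)\in[0,SAH\iota],\qquad 
\Psi=\sum_{x\in\mathcal U}\frac{c}{c+m(x,\pi^E(x))}\in[0,SH].$$
The first never decreases and the second never increases.

**Lemma 6.3.** *In either algorithm, suppose that an exploration deployment of $\pi_w$ ends with counts $m'$ and raises $\Phi$ by $\Delta\Phi$. Then $\theta'=c/(c+m')$ satisfies*
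$$\langle\theta',w\rangle\le3\gamma+\frac{2c}K\,\Delta\Phi .$$

Lemma 6.3 controls only the deployed flow. The doubling schedule extends the control to all of $\mathcal C$.

**Lemma 6.4.** *Suppose that a phase of CAFE uses the polytope $\mathcal C$, raises $\Phi$ by $\Delta\Phi$, and ends with absorption vector $b'$. Then*
$$\max_{w\in\mathcal C}\langle b',w\rangle\le\frac\tau2+\frac{\Delta\Phi}{An}.$$

If the expert is absorbed with probability above $\tau$ when a phase starts, then either $\Phi$ grows substantially or the absorption weight on the expert's flow falls substantially. The second case lowers $\Psi$. Since both potentials are bounded, we obtain the following.

**Lemma 6.5.** *At the end of exploration in either algorithm, $\beta(b)\le\tau$.*

### 6.3 Putting everything together

By Lemmas 6.1 and 6.5, the expert's absorbed flow is feasible in the final program. Absorption removes at most $H\tau$ of its occupancy. Lemma 6.2 then transfers the guarantee from $\widehat w$ to $\widehat\pi$, giving
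$$\mathrm{Gap}(\widehat\pi)\le2H\tau+p+2\|\widehat g-g^E\|_1 . \tag{1}$$
The first term is $O(\iota\eta SH^2/N)$ and the other two are $O(\iota\epsilon_0)$.

## 7 Conclusion and Future Works

We determined, up to logarithmic factors, how much adaptivity tabular imitation of a deterministic expert requires. An improvement by a factor $\kappa$ over behavior cloning takes about $\kappa$ deployments or $A\kappa$ switches.

Three questions remain. We do not know whether the optimal switching cost is achievable in polynomial time. For $N<SH$, our adaptivity bounds are still tight, but we have not shown that the number of episodes is. Our upper bounds also leave stochastic experts and function approximation untreated.

## A Extended related work

**Imitation with interaction.** Swamy et al. (2022) and Xu et al. (2023) roll out a cloned policy to improve their estimates, as step 2 of Algorithm 1 does. Li et al. (2025) give variance-dependent bounds on demonstrations and episodes with an algorithm that updates after every episode. DAgger (Ross et al., 2011) queries the expert during interaction, which our model does not allow. Foster et al. (2024) compare such queries with behavior cloning for general policy classes.

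**Tools used in the proofs.** Combination locks underlie the adaptivity lower bounds for RL of Huang et al. (2022) and Zhang et al. (2022). States reached with probability about $1/N$ underlie the imitation lower bounds of Rajaraman et al. (2020, 2021). Our hard instance uses many short locks with such rare entrances. The residual identity behind Lemma 6.2 is standard in off-policy evaluation (see Uehara et al., 2020).

## B Technical lemmas

We use Hoeffding's inequality and two bounds for $X\sim\mathrm{Bin}(k,q)$:
$$\mathbb P\Big(\Big|\frac Xk-q\Big|>\sqrt{\frac{2q\iota}k}+\frac\iota k\Big)\le2e^{-\iota},\qquad 
\mathbb P\Big(X<\frac{kq}2-\iota\Big)\le e^{-\iota}. \tag{2}$$
The first is Bernstein's inequality. The second follows from $\mathbb Ee^{-X}\le e^{-kq/2}$ and Markov's inequality.

For a vector indexed by nodes, let
$$\|v\|=\sum_{x\in\mathcal U}|v(x)|+\frac1H\sum_{y\notin\mathcal U}|v(y)| .$$
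Every segment has $\|\chi\|\le2$.

**Lemma B.1 (The event $\mathcal E$).** *For either algorithm, the following hold together with probability at least $1-\delta$.*

- **(E1)** $d^E(x)\le u$ *for all $x\in\mathcal U$.*
- **(E2)** $\|\widehat\rho-\rho\|_1\le\gamma/2$.
- **(E3)** $\|\widehat g-g^E\|_1\le\sqrt{2Hp\min\{1,p\}}+p$.
- **(E4)** *At all times, every capped $w$ satisfies $\|\widehat Fw-F_bw\|\le\sqrt{8p\iota\langle b,w\rangle/c}$.*
- **(E5)** *Each exploration deployment of a policy $\pi$ raises every $m(x,a)$ by at least $Kd^\pi(x,a)/2-\iota$.*

*Proof.* **(E1).** A node with $d^E(x)>u$ is absent from $D_1$ with probability at most $e^{-nu}=e^{-\iota}$. So (E1) fails with probability at most $SHe^{-\iota}$. From now on, condition on a set $D_1$ that satisfies (E1).

**(E2).** We have $\rho(x)\le d^E(x)\le u$. Apply (2) at each node and use $\iota=un$. Except with probability $2SHe^{-\iota}$,
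$$\|\widehat\rho-\rho\|_1\le p\Big(\sqrt{\frac{2n}{M_0}}+\frac n{M_0}\Big)\le\frac{\eta p}{8\iota}=\frac\gamma2 .$$

**(E3).** The expert visits $\mathcal U$ with probability at most $\min\{1,p\}$, so $\sum_yg^E(y)\le H\min\{1,p\}$. By (2), except with probability $2SHe^{-\iota}$, we have $|\widehat g(y)-g^E(y)|\le\sqrt{2ug^E(y)}+u$ for all $y$. Sum over $y$ and apply Cauchy–Schwarz.

**(E4).** All executed policies are completions. By the Markov property, we may draw $M$ independent segments for each pair $(x,a)$ in advance and use the $j$-th at the $j$-th exploration visit. Let $Z_j(x,a)$ be the average of the first $j$ segments minus $Q(\cdot|x,a)$.

A *selection* consists of a set $\mathcal I\subseteq\mathcal U$ and, for each $x\in\mathcal I$, an action $a_x$ and an integer $j_x\in\{1,\dots,M\}$. There are at most $(AM+1)^{SH}$ selections. The norm $\|\cdot\|$ is the maximum of $2^{SH}$ linear functionals $\ell$, each with $|\ell(\chi)|\le2$ on segments.

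Fix a nonempty selection and one such $\ell$. Then $\ell\big(u\sum_{x\in\mathcal I}Z_{j_x}(x,a_x)\big)$ is a sum of independent centered variables whose squared ranges total at most $16u^2\sum_x1/j_x$. By Hoeffding's inequality, it exceeds $\sqrt{8u^2SH\iota\sum_x1/j_x}$ with probability at most $e^{-SH\iota}$. Hence, except with probability $(2(AM+1)e^{-\iota})^{SH}\le4AMe^{-\iota}$, every selection satisfies
$$\Big\|u\sum_{x\in\mathcal I}Z_{j_x}(x,a_x)\Big\|\le\sqrt{8p\iota\sum_{x\in\mathcal I}\frac u{j_x}} . \tag{3}$$

Now fix any count vector $m$. On the polytope of capped flows $v$ supported on $\{m\ge1\}$, the function
$$v\mapsto\Big\|\sum_{m(x,a)\ge1}v(x,a)Z_{m(x,a)}(x,a)\Big\|-\sqrt{8p\iota\sum_{m(x,a)\ge1}\frac{v(x,a)}{m(x,a)}}$$
is convex. At a vertex, each node has either no flow or flow $u$ on one action. By (3) the function is nonpositive at every vertex, and therefore on the whole polytope.

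Take $v=w(1-b)=wm/(c+m)$. The first term becomes $\|\widehat Fw-F_bw\|$, and $\sum v/m\le\langle b,w\rangle/c$. This proves (E4).

**(E5).** Given the past, each increment has law $\mathrm{Bin}(K,d^\pi(x,a))$. By (2) and a union bound over pairs and at most $M$ deployments, (E5) fails with probability at most $SAHMe^{-\iota}$.

The five failure probabilities sum to at most $10SAHMe^{-\iota}\le\delta$. ∎

## C Proof of lemmas regarding the flow model

**Proof of Lemma 6.1.** Let $w$ be capped with $\langle b,w\rangle\le\tau$. By (E4) and the choice of $c$,
$$\|\widehat Fw-F_bw\|\le\sqrt{\frac{8p\iota\tau\eta}{512\,\iota^3}}=\frac\tau{8\iota}=\frac\gamma2 .$$
Together with (E2), this gives $|\widehat e(w)-e_b(w)|\le\gamma$. Part 1 follows from these two bounds.

For part 2, the flow $\lambda w^E_b$ uses at most one action per node and is capped by (E1). It also satisfies $\langle b,\lambda w_b^E\rangle=\lambda\beta(b)\le\tau$. In the absorbing process, $w^E_b(x)=\rho(x)+F_bw^E_b(x)$ for $x\in\mathcal U$. Therefore
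$$\lambda w^E_b(x)-\rho(x)-F_b(\lambda w^E_b)(x)=(\lambda-1)\rho(x)\le0 .$$
So $e_b(\lambda w^E_b)=0$, and $\widehat e(\lambda w^E_b)\le\gamma$. ∎

**Proof of Lemma 6.2.** Let $f\ge0$ be a payoff on pairs. Let $W(x)$ be the expected total payoff of $\pi_w$ in the absorbing process started at $x\in\mathcal U$. Then
$$W(x)=\sum_a\pi_w(a|x)\Big[f(x,a)+(1-b(x,a))\sum_{y\in\mathcal U}Q(y|x,a)W(y)\Big].$$
Multiply by $w(x)$, sum over $x$, and use $\sum_x\rho(x)W(x)=\langle f,w_b^{\pi_w}\rangle$. We obtain
$$\langle f,w\rangle-\langle f,w^{\pi_w}_b\rangle=\sum_{x\in\mathcal U}W(x)\big(w(x)-\rho(x)-F_bw(x)\big)\le\|W\|_\infty\,e_b(w).$$

For the first claim, take $f=\theta\le b$. Then $W(x)$ is at most the probability of absorption from $x$, so $W\le1$. Finally, $w_b^{\pi_w}\le d^{\pi_w}$.

For the second claim, take $f(x,a)=(1-b(x,a))\sum_{y\notin\mathcal U}Q(y|x,a)r(y)$. Then $W\le H$, and $\langle f,v\rangle=\sum_{y\notin\mathcal U}r(y)F_bv(y)$ for every flow $v$. For $y\notin\mathcal U$, the quantity $F_bw_b^{\pi_w}(y)$ is the probability that the absorbing process visits $y$ after visiting $\mathcal U$. It is at most $g^{\pi_w}(y)$. ∎

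## D Proof of lemmas regarding exploration

**Proof of Lemma 6.3.** Let $b$ be the vector used to build the polytope that contains $w$, and let $m$ be the counts just before the deployment. Counts only grow, so $\theta'\le b$. Lemmas 6.1 and 6.2 give
$$\langle\theta',w\rangle\le\langle\theta',d^{\pi_w}\rangle+2\gamma .$$
Let $D$ be the number of pairs with $d^{\pi_w}(x,a)>0$. By (E5), $d^{\pi_w}\le2(m'-m+\iota)/K$ on these pairs. Since $\theta'\le1$,
$$\langle\theta',d^{\pi_w}\rangle\le\frac{2c}K\sum_{x,a}\frac{m'(x,a)-m(x,a)}{c+m'(x,a)}+\frac{2\iota D}K\le\frac{2c}K\Delta\Phi+\frac{2\iota D}K .$$
The last step uses $1-1/z\le\log z$.

In CAFE, $D\le SAH$ and $K=cAn$. In CAFE-D, $D\le SH$ and $K=cn$. In both cases $2\iota D/K\le2p/c\le\gamma$. ∎

**Proof of Lemma 6.4.** Define
$$\Gamma(t,\theta)=\max_{w\in\mathcal C}\langle\theta,w\wedge t\rangle,\qquad u_0=2^{-\iota}u,\qquad\theta_{\iota+1}=b' .$$
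We claim that, for $i=1,\dots,\iota$,
$$\Gamma(u_i,\theta_{i+1})\le\Gamma(u_{i-1},\theta_i)+\tfrac12\langle\theta_{i+1},w_i\rangle. \tag{4}$$
Let $w'$ attain $\Gamma(u_i,\theta_{i+1})$, and put $v=w_i\wedge u_i$ and $v'=w'\wedge u_i$. By convexity, $\bar w=(w_i+w')/2$ lies in $\mathcal C$. Since $u_{i-1}=u_i/2$, we have, coordinatewise,
$$2(\bar w\wedge u_{i-1})\ge\max\{v,v'\}=v+(v'-v)_+ .$$
Using $\theta_i\ge\theta_{i+1}\ge0$ and the optimality of $w_i$,
$$\begin{aligned}
2\Gamma(u_{i-1},\theta_i)&\ge\langle\theta_i,v\rangle+\langle\theta_i,(v'-v)_+\rangle\\
&\ge\Gamma(u_i,\theta_i)+\langle\theta_{i+1},v'\rangle-\langle\theta_{i+1},v\rangle\\
&\ge2\Gamma(u_i,\theta_{i+1})-\langle\theta_{i+1},w_i\rangle .
\end{aligned}$$
This proves (4).

Since $M\ge c\ge1/\eta$, the definition of $\iota$ gives $2^\iota\ge8A/\eta$. Hence $\Gamma(u_0,\theta_1)\le SAHu_0\le\tau/8$. Sum (4) over $i$ and apply Lemma 6.3 to each deployment:
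$$\Gamma(u,b')\le\frac\tau8+\frac{3\iota\gamma}2+\frac cK\Delta\Phi=\frac\tau2+\frac{\Delta\Phi}{An}.$$
Every $w\in\mathcal C$ is capped, so $w\wedge u=w$. ∎

**Proof of Lemma 6.5.** We have $\beta(b)=1-\mathbb E\prod(1-b(x,a))$, where the product runs over the pairs with $x\in\mathcal U$ on an expert trajectory. Thus $\beta(b)$ never increases as data are added.

Suppose that its final value exceeds $\tau$. Then $\beta(b)>\tau$ at the start of every phase. By Lemma 6.1, the flow $w^*=(\tau/\beta(b))\,w^E_b$ lies in that phase's $\mathcal C_{\det}\subseteq\mathcal C$, and $\langle b,w^*\rangle=\tau$. Below, primes denote values at the end of the phase.

*CAFE.* The flow $w^*$ is capped and supported on the expert's pairs. By Lemma 6.4,
$$\tau=\langle b-b',w^*\rangle+\langle b',w^*\rangle\le u(\Psi-\Psi')+\frac\tau2+\frac{\Phi'-\Phi}{An}.$$
Summing over phases gives $J\tau/2\le uSH+SH\iota/n=2p$. Hence $J\le4/\eta$, a contradiction.

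*CAFE-D.* Since $w^*$ is feasible, the deployed flow has $\langle b,w\rangle=\tau$. By Lemma 6.3 and $3\gamma\le\tau/4$,
$$\tau=\langle b-b',w\rangle+\langle b',w\rangle\le u\sum_{x,a}\big(b(x,a)-b'(x,a)\big)+\frac\tau4+\frac{2(\Phi'-\Phi)}n .$$
Summing over phases gives $3J'\tau/4\le Ap+2Ap$. Hence $J'\le4A/\eta$, a contradiction. ∎

## E Proof of Theorems 4.1 and 5.1

CAFE makes $1+\iota J$ deployments and runs $M_0+\iota JcAn$ episodes. CAFE-D switches at most $J'$ times and runs $M_0+J'cn$ episodes. These numbers do not depend on the data and have the stated orders.

For the error, work on $\mathcal E$ and let $b$ be the final absorption vector. Put $\xi=\|\widehat g-g^E\|_1$. All sums over $y$ below run over $y\notin\mathcal U$.

By Lemmas 6.5 and 6.1, $w^E_b$ is feasible for the final program of either algorithm. Couple the expert's trajectory with its absorbed copy. They differ with probability $\beta(b)\le\tau$, and then in at most $H$ nodes. Therefore
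$$\sum_y|g^E(y)-F_bw^E_b(y)|\le H\tau .$$
By Lemma 6.1, the objective value of $w^E_b$ is at most $\xi+H\tau+H\gamma$. The minimizer $\widehat w$ does at least as well. Applying Lemma 6.1 to $\widehat w$ gives
$$\sum_y\big(g^E(y)-F_b\widehat w(y)\big)_+\le2\xi+H\tau+2H\gamma. \tag{5}$$

Fix a reward $r$ and write $r(y)=r(y,\pi^E(y))$. Until they first visit $\mathcal U$, the expert and $\widehat\pi$ have the same law. On $\mathcal U$, the expert collects expected reward at most $p$ by (E1), and $\widehat\pi$ collects at least $0$. Hence
$$\begin{aligned}
V^E(r)-V^{\widehat\pi}(r)&\le p+\sum_yr(y)\big(g^E(y)-g^{\widehat\pi}(y)\big)\\
&\le p+\sum_yr(y)\big(g^E(y)-F_b\widehat w(y)\big)+2H\gamma\\
&\le p+2\xi+H\tau+4H\gamma .
\end{aligned}$$
The second line uses Lemma 6.2 with $e_b(\widehat w)\le2\gamma$, and the third uses (5). Since $4\gamma\le\tau$, this proves (1).

By (E3),
$$\mathrm{Gap}(\widehat\pi)\le2\eta Hp+3p+2\sqrt2\,\min\{\sqrt{Hp},\,p\sqrt H\}.$$
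Substituting $p\le3\iota SH/N$ and using $SH/N\le\epsilon_0$ completes the proof. ∎

## F Proof of lower bounds and Corollary 4.3

### F.1 A guessing game

A key $\sigma$ is drawn uniformly from $\{1,\dots,A\}^L$. A guess is a string of length $L$. The feedback to a guess is the length of its longest common prefix with $\sigma$.

**Lemma F.1.** *A deterministic strategy submits $\sigma$ with probability at most $1/2$ in each of the following cases.*

- **(a)** *It plays $R$ rounds of at most $M$ simultaneous guesses, and $L\ge2R(3+\log_AM)$.*
- **(b)** *It makes $R$ sequential guesses, and $L(A-1)>2(R-1)$.*

*Proof.* (a) After each round, reveal further symbols of $\sigma$ in order. Stop when no guess of that round agrees with the whole revealed prefix, or when the key is exhausted. The revealed prefix determines all feedback so far, and the unrevealed symbols remain independent and uniform.

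A round reveals more than $j$ new symbols only if some guess matches the first $j$ of them. This has conditional probability at most $\min\{1,MA^{-j}\}$. The expected number revealed in a round is therefore at most
$$\sum_{j\ge0}\min\{1,MA^{-j}\}\le3+\log_AM .$$
A correct guess causes all $L$ symbols to be revealed. Markov's inequality gives the claim.

(b) Consider a key that the strategy finds. Among guesses whose first $j-1$ symbols are correct, let $t_j\in\{0,\dots,A-1\}$ count the distinct wrong symbols tried at position $j$ before $\sigma_j$ is first tried. Each wrong guess contributes to at most one $t_j$, so $\sum_jt_j\le R-1<L(A-1)/2$.

The vector $t$ determines the key. To see this, replay the strategy. At each position $j$, declare the first $t_j$ distinct symbols tried after a correct prefix to be wrong, and the next one to be correct. This reproduces all feedback and hence $\sigma$.

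By the symmetry $t_j\mapsto A-1-t_j$, at most half of the $A^L$ vectors have sum below $L(A-1)/2$. So at most half of the keys are found. ∎

### F.2 The hard instance

Let $S,H\ge4$, and let $L$ be an integer with $1\le L\le H/2$. Put
$$k=S-3,\qquad T=\min\{\lfloor H/(2L)\rfloor,\lfloor N/k\rfloor\}\ge1 .$$
The states are a hub, two absorbing states $+$ and $-$, and the states $1,\dots,k$.

**The locks.** For $t\le T$ and $i\le k$, lock $(t,i)$ consists of state $i$ at the $L$ steps $(t-1)L+2,\dots,tL+1$. Each lock has an independent uniform key $\sigma$. At its $j$-th node, action $\sigma_j$ leads to its next node, or to $+$ if $j=L$. Every other action leads to $-$.

**The hub.** Episodes start at the hub. At step $(t-1)L+1$, for $t\le T$, the hub moves to each state $i\le k$ with probability $1/(2N)$, whatever the action. Otherwise the process stays at the hub. Transitions at unreachable nodes are arbitrary.

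**Reward and expert.** The reward is $1$ at state $+$ from step $TL+2$ onwards, and $0$ elsewhere. There are $H-TL-1\ge H/4$ such steps. The expert plays the keys, and plays action $1$ elsewhere. It is optimal for this reward.

Since $Tk\le N$, every policy enters each lock with probability between $1/(4N)$ and $1/(2N)$. This probability depends neither on the policy nor on the keys. A given lock is missed by all demonstrations with probability at least $1/2$. Using $k\ge S/4$, the total entry probability is at least
$$\frac{Tk}{4N}\ge\frac1{64}\min\Big\{1,\frac{SH}{NL}\Big\}. \tag{6}$$

**Lemma F.2.** *Suppose that one of the following holds.*

- **(a)** *The learner uses at most $B$ deployments and $M$ episodes, and $L\ge2(B+1)(3+\log_AM)$.*
- **(b)** *The learner runs deterministic policies with at most $B$ switches, and $L(A-1)>2(B+1)$.*

*Then, for some choice of keys, $\mathbb E[V^E(r)-V^{\widehat\pi}(r)]\ge2^{-10}\min\{H,SH^2/(NL)\}$.*

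*Proof.* Fix a lock. Condition on the other keys and on demonstrations that miss this lock. Also condition on which lock, if any, each episode enters, and on all random seeds of the learner and its policies. The key of the fixed lock is still uniform.

There is only one state sequence leading to the entrance of the lock. So each policy, with its seed fixed, defines one guess: the actions it would play while remaining inside the lock. Its trajectory depends on the key only through the feedback to that guess. Treat one execution of $\widehat\pi$, conditioned on entering the lock, as a final guess.

In case (a), this is a strategy with at most $B+1$ rounds of at most $M$ guesses. In case (b), repeating a deterministic policy repeats its guess, so there are at most $B+2$ sequential guesses. By Lemma F.1, $\widehat\pi$ opens the lock with conditional probability at most $1/2$.

Removing the conditioning, $\widehat\pi$ fails at each lock it enters with average probability at least $1/4$. Each failure loses at least $H/4$ against the expert. Multiplying by (6) gives the bound on average over the keys, and hence for some keys. ∎

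**Proof of Theorems 4.2 and 5.2.** The assumptions give $2^{11}\le\kappa\le H$. Take $L=\lfloor2^{-11}\kappa\rfloor$, so that $2^{-12}\kappa\le L\le H/2$.

Both $H$ and $SH^2/(NL)=\kappa\epsilon/L$ are at least $2^{11}\epsilon$. The conclusion of Lemma F.2 would therefore give expected error at least $2\epsilon$, so its hypothesis must fail. For deployments, this means $2(B+1)(3+\log_AM)>L$. For switches, it means $2(B+1)\ge L(A-1)\ge LA/2$. The stated bounds follow. ∎

### F.3 The other two budgets

Corollary 4.3 also needs two bounds that hold for fully adaptive learners. The first uses parallel copies of the construction of Rajaraman et al. (2021). The second uses the bandit argument of Auer et al. (2002).

**Lemma F.3.** *Let $S,H\ge4$. For every learner:*

- **(a)** *some instance has $\mathbb E\,\mathrm{Gap}=\Omega(\epsilon_0)$, even if the transitions are known;*
- **(b)** *if $N\ge SH$, some instance has $\mathbb E\,\mathrm{Gap}=\Omega\big(\frac{SH^2}N\min\{1,\sqrt{AN/M}\}\big)$.*

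*Proof.* (a) Use the hub above with $L=1$ and $k=\lfloor(S-1)/3\rfloor$, and define $T$ from this $k$. Give each state $i\le k$ its own absorbing states $+_i$ and $-_i$. Action $1$ at state $i$ leads to $+_i$, and all other actions lead to $-_i$. At each of the $Tk$ entrance nodes, the expert's action is $1$ or $2$ according to an independent fair coin.

Let $Y_i\le T$ be the number of entrance nodes of state $i$ missed by all demonstrations. Then $\mathbb E\sqrt{Y_i}\ge\mathbb EY_i/\sqrt T\ge\sqrt T/2$. Given everything the learner observes, the coins at these nodes are still independent and fair.

For $h\ge T+2$, the difference $d^E(h,+_i)-d^{\widehat\pi}(h,+_i)$ is thus conditionally a constant plus a sum of $Y_i$ independent signs, each with weight at least $1/(8N)$. By symmetry and Khintchine's inequality, its expected absolute value is $\Omega(\sqrt{Y_i}/N)$. Summing over $i$ and at least $H/4$ steps gives $\mathbb E\,\mathrm{Gap}=\Omega(Hk\sqrt T/N)=\Omega(\epsilon_0)$.

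(b) Use the instance of Appendix F.2 with $L=1$ and noisy locks. The key action leads to $+$ with probability $1/2+\alpha$, and any other action does so with probability $1/2$. The remaining probability goes to $-$. Set $\alpha=\frac14\min\{1,\sqrt{AN/M}\}$.

Fix a lock, and condition on the other keys and on demonstrations that miss it. Let $\mathbb P_a$ be the law of the interaction when its key is $a$, and let $\mathbb P_0$ be the law when no action is favored there. If $n_a$ counts the plays of $a$ at this lock, then
$$\sum_a\mathbb E_0n_a\le\frac M{2N},\qquad\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\alpha^2\,\mathbb E_0n_a .$$
By Pinsker's inequality and Cauchy–Schwarz, $\widehat\pi$ plays the key on entering the lock with average probability at most $1/A+\alpha\sqrt{M/(AN)}\le3/4$. Each other play loses at least $\alpha H/4$ in expectation. Combining this with (6) proves the claim. ∎

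**Proof of Corollary 4.3 and its switching version.** For the upper bound, take $\delta=1/N$, so that the failure event contributes at most $H/N\le\epsilon_0$. Put $\Lambda=\log(SAHN)$ and, for a large constant $C$,
$$\eta=\max\big\{1/H,\ C\Lambda/B,\ C\Lambda^2\sqrt{AN/M}\big\}.$$
For switches, replace $C\Lambda/B$ by $5A/B$. If $\eta\le1$, the algorithm respects both budgets, and Theorem 4.1 or 5.1 gives the rate. If $\eta>1$, use behavior cloning, whose expected gap is at most $H\sum_xd^E(x)(1-d^E(x))^N\le SH^2/N$.

For the lower bound, Lemma F.3 gives the terms $1/\sqrt H$ and $\sqrt{AN/M}$. For the remaining term, take
$$L=\lceil2(B+1)(3+\log_AM)\rceil\ \text{ for deployments},\qquad L=\Big\lfloor\frac{2(B+1)}{A-1}\Big\rfloor+1\ \text{ for switches}.$$
Then $1/L$ is $\widetilde\Omega(1/B)$ in the first case and $\Omega(\min\{1,A/B\})$ in the second. If $L\le H/2$, Lemma F.2 gives expected gap $\Omega(SH^2/(NL))$. If $L>H/2$, the same bound follows from Lemma F.3(a), because $SH^2/(NL)\le2\epsilon_0$. ∎
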